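# The Exact Stability Threshold of Probability Control over Large Scale Switching Networks: Mean-Variance Dissipativity Approach

Claude

*Autonomous unpublished manuscript*

*Abstract* – **We study arbitrarily many identical linear agents in negative feedback with independent, finite-valued stochastic actuators. The interconnection is any norm-bounded matrix, and it may be switched as a function of the past. We prove that a dissipativity test on one agent, with separate weights for the mean and the variance of an actuator, gives the exact critical gain. Below it, the expected total actuation is bounded by the initial energy, uniformly in the size. Above it, some networks stay active for an exponentially long time. For ternary actuators with firing probability at most $p$ and SISO agents, the critical dead zone is given by a Szegő integral. For stable agents it is of order $\sqrt p$ as $p\to0$. In the SISO case, prescribing the switching in advance lowers this dead zone by a factor of at most 21. If the agents are also stable and $p$ is small, forbidding switching lowers it by at most an absolute constant factor.**

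## I. Introduction

Many large systems are operated through devices that can only act or stay idle, such as vehicles in a factory or loads in a power network [2]. Tsumura, Nguyen, Wakayama and Hara [1] proposed to feed the measurements back to the probabilities of these actions. They asked which laws of such "probability control" are reasonable, and whether the whole system can be proved stable. Their answer is a sufficient condition based on dissipativity.

For ternary actuators, that condition is a dead zone whose width does not depend on the probabilities. It thus leaves open what randomization gains, and where stability is really lost.

This paper settles both points for stability that is uniform in the number of agents and in the switching of the interconnection. Let a SISO agent have transfer function $G$ and shortage of passivity $\nu$. Let $g$ bound the squared norm of the interconnection, and $\kappa g$ that of each column. If the actuators fire with probability at most $p$, the critical dead zone is

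$$\delta_c=g\inf_{\lambda\ge\nu}\Big\{p\lambda+\kappa(1-p)\Big[\lambda-\exp\frac1{2\pi}\int_{-\pi}^{\pi}\log\big(\lambda+\operatorname{Re}G(e^{i\omega})\big)d\omega\Big]\Big\}.\tag{1}$$

The dead zone $g\nu$ of [1] is the value at $p=1$. Across $\delta_c$, the worst expected number of actions jumps from linear to exponential in the size, for initial energy proportional to the size. Formula (1) follows from a converse theorem for MIMO agents and general stochastic actuators, which also describes the admissible probability laws.

Mean-square criteria with a variance term are classical for linear multiplicative noise [3]. They are exact for a given linear loop [4], and sufficient versions exist for Lur'e networks with random links [5]. The variance of a ternary actuator is a nonlinear function of its input, so the second moments of our system obey no closed equation.

Converse theorems for deterministic quadratic constraints are given in [6]–[8]. Closest in spirit is [9], where a multiplier test becomes exact after the plant is replicated; without replication it is not exact [10]. Those results choose the destabilizing operator from a large class. Here the scalar actuators are given, and their random outcomes cannot be chosen.

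We borrow the separation argument from that literature, and the realization of Gram matrices in high dimension from [11]. The two norms $g$ and $\kappa g$ play similar roles in parallel coordinate descent [12]. Integrals like the one in (1) occur in minimum entropy and anisotropy-based control [13], [14]. The sufficiency half of our criterion is elementary. To our knowledge, the converse, formula (1) and the bounds of Section V are new.

Section II gives the motivating example and the model. Section III proves the exact criterion, and Section IV applies it to probability control. Section V treats prescribed and time-invariant networks. Section VI concludes.

## II. Motivating Example

### A. The manufacturing system

In [1], production process $i$ has input and output stock levels $x^i=(x_I^i,x_O^i)^T$. It is a linear system with

$$A=\begin{bmatrix}1-h&h\\h&1-h\end{bmatrix},\qquad B=C=I_2,\qquad 0<h<1.\tag{2}$$

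An actuator on the route $i\to j$ reads $s=x_O^i-x_I^j$ and transports $z\in\{0,\pm1\}$ units.

### B. Stochastic actuators

An *actuator* assigns to each input $s\in\mathbb R$ a finitely supported distribution of the output $z\in\mathbb R$. If this has mean $m$ and variance $v$, we call $(s,m,v)$ an *operating point*. The point is *active* if $m^2+v>0$. We fix a family $\mathcal F$ of actuators. We assume that it has an active point, and that $sm>0$ at every active point.

The ternary actuator with *law* $q:\mathbb R\to[0,1]$, $q(0)=0$, outputs $\operatorname{sign}s$ with probability $q(s)$, and $0$ otherwise. Thus

$$m=q(s)\operatorname{sign}s,\qquad v=q(s)(1-q(s)).\tag{3}$$

For $\delta>0$ and $0<p\le1$, the *$(\delta,p)$-relay* has $q(s)=p$ for $|s|\ge\delta$ and $q(s)=0$ otherwise.

### C. Model of the overall system

Let $(A,B,C)$ be a minimal realization with $n\ge1$ states, $r$ inputs and $r$ outputs, and let $G(\zeta)=C(\zeta I-A)^{-1}B$. A network of $N$ agents and $M$ actuators from $\mathcal F$ is

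$$\begin{aligned}x^i(t+1)&=Ax^i(t)+Bu^i(t),& y^i(t)&=Cx^i(t),\\ s(t)&=L(t)^Ty(t),& u(t)&=-L(t)z(t).\end{aligned}\tag{4}$$

Here $x,u,y$ are the stacked vectors, and $x(0)$ is deterministic. Given the past, the outputs $z_k(t)$ are independent, and $z_k(t)$ is drawn by actuator $k$ at the input $s_k(t)$.

The matrix $L(t)\in\mathbb R^{Nr\times M}$ may be any function of $z(0),\dots,z(t-1)$. Fix $\kappa\in(0,1]$. The network *has gain $g$* if, always,

$$\|L(t)\|^2\le g,\qquad |L(t)e_k|^2\le\kappa g\quad(1\le k\le M).\tag{5}$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For $\kappa=1$ the second bound is redundant. A factory in which each buffer is served by at most $\Delta$ actuators satisfies (5) with $g=2\Delta$ and $\kappa=1/\Delta$.

### D. Discussion

The agents in [1] satisfy, with $V(x)=x^TPx$ and $P\succeq0$,

$$V(Ax+Bu)-V(x)\le u^TCx+\lambda|u|^2\quad\text{for all }x,u.\tag{6}$$

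By the positive real lemma [16], (6) is solvable exactly when $\lambda\ge\nu$. Here $\nu\in(0,\infty]$ is the least $\lambda$ such that $G$ is analytic and $G+G^*+2\lambda I\succeq0$ in $|\zeta|>1$.

The actuators in [1] satisfy $E[zs]\ge\delta E[z^2]$, where a common $\delta$ must be at least $\nu\|L\|^2$. By (3), this says only that $q(s)=0$ for $|s|<\delta$. With $\Delta$ actuators per route, the cyclic factory then needs the dead zone $\Delta/(1-h)$. Section IV reduces it to any number greater than $1$.

## III. Mean-Variance Dissipativity Approach

### A. Definitions and main result

**Definition 1**: $\mathcal F$ is *scale-free stable* at gain $g$ if there is $K<\infty$ such that every network of gain $g$, of any size and from any initial state, satisfies

$$\sup_tE|x(t)|^2+\sum_{t\ge0}E|z(t)|^2\le K|x(0)|^2.\tag{7}$$

For ternary actuators, the sum is the expected total number of actions.

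**Definition 2**: $\mathcal F$ is *persistent* at gain $g$ if there is $c>0$ with the following property. For every large $N$, some network of gain $g$ with $N$ agents, $M\le N/c$ and $|x(0)|^2\le N/c$ satisfies

$$\Pr\big(|z(t)|^2\ge cN\text{ for all }t\le e^{cN}\big)\ge1-e^{-cN}.$$

**Definition 3**: A *certificate* at gain $g$ consists of $V(x)=x^TPx$ with $0\ne P\succeq0$, numbers $\lambda,\mu,\tau\ge0$ and $\sigma\in\mathbb R$ such that

$$V(Ax+Bu)-V(x)\le\sigma u^TCx+\lambda|u|^2-\tau|Cx|^2\quad\text{for all }x,u,\tag{8-a}$$

$$B^TPB\preceq\mu I,\tag{8-b}$$

$$\sigma sm+\tau s^2/g\ge g(\lambda m^2+\kappa\mu v)\quad\text{at all operating points}.\tag{8-c}$$

These conditions are linear in the unknowns and involve one agent only.

**Theorem 4**: (i) If there is a certificate at some gain $g'>g$, then $\mathcal F$ is scale-free stable at gain $g$. (ii) If there is no certificate at gain $g$, then $\mathcal F$ is persistent at gain $g$.

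Hence the supremum of the certified gains is the exact critical gain. In particular, it depends on the output distributions only through their means and variances.

### B. Sufficiency

**Lemma 5**: Every certificate has $\lambda>0$, $\mu>0$ and $P\succ0$.

**Proof**: By (8-a), $V(Ax)\le V(x)$. If $PB=0$, then $PA^jB=0$ for all $j$, and controllability gives $P=0$. So $B^TPB\ne0$. Now (8-b), and (8-a) at $x=0$, give $\mu,\lambda>0$. By (8-c) at an active point, $(\sigma,\tau)\ne0$.

Suppose $V(x)=0$. Then the right side of (8-a) is nonnegative for all $u$, which forces $Cx=0$. Also $V(Ax)=0$. Repeating this and using observability gives $x=0$. ∎

**Proof of Theorem 4(i)**: Let $\mathcal V(t)=\sum_iV(x^i(t))$. Given the past, write $z=m+w$, where $w$ has independent centered entries with variances $v_k$. By (8-b) and (5), the noise $w$ adds at most $\mu\kappa g\sum_kv_k$ to the conditional mean of $\mathcal V(t+1)$.

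Apply (8-a) to the mean input $-Lm$, and use $y^TLm=s^Tm$, $|Lm|^2\le g|m|^2$ and $|y|^2\ge|s|^2/g$. Then (8-c) at $g'$ gives

$$\begin{aligned}E[\mathcal V(t+1)\mid\text{past}]-\mathcal V(t)&\le\sum_k\big[-\sigma s_km_k-\tau s_k^2/g+g(\lambda m_k^2+\kappa\mu v_k)\big]\\&\le-(g'-g)\min(\lambda,\kappa\mu)\,E\big[|z(t)|^2\mid\text{past}\big].\end{aligned}\tag{9}$$

Summing over $t$ and using Lemma 5 proves (7). ∎

### C. Necessity

We first find second moments that reproduce themselves with a surplus. We then realize them with the given actuators.

For positive weights $\pi_j$ on finitely many active points $(s_j,m_j,v_j)$, write $\pi[f]=\sum_j\pi_jf(s_j,m_j,v_j)$. Partition a symmetric matrix $Z$ of order $n+r$ into blocks $Z_{xx},Z_{xu},Z_{uu}$, and put $Z^+=[A\ B]Z[A\ B]^T$.

**Lemma 6**: If there is no certificate at gain $g$, then there are $Z\succeq0$, $W\succeq0$ and weights $\pi\neq0$ such that

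$$Z^++\pi[v]\,BWB^T\succ Z_{xx},\qquad\operatorname{tr}W<\kappa g,\tag{10-a}$$

$$\operatorname{tr}Z_{uu}<g\,\pi[m^2],\qquad\pi[s^2]<g\operatorname{tr}CZ_{xx}C^T,\qquad-\operatorname{tr}CZ_{xu}=\pi[sm].\tag{10-b}$$

**Proof**: Assume first that some operating point has $v>0$. As $Z\succeq0$, $W'\succeq0$ and $\pi$ (possibly zero) vary, the tuples

$$\begin{aligned}\big(&Z^++BW'B^T-Z_{xx},\ \ g\pi[m^2]-\operatorname{tr}Z_{uu},\ \ \operatorname{tr}CZ_{xx}C^T-\pi[s^2]/g,\\&\kappa g\pi[v]-\operatorname{tr}W',\ \ -\operatorname{tr}CZ_{xu}-\pi[sm]\big)\end{aligned}$$

form a convex cone $\mathcal K$. Let $\mathcal U=\{D\succ0\}\times(0,\infty)^3\times\{0\}$. A point of $\mathcal K\cap\mathcal U$ gives (10) with $W=W'/\pi[v]$.

Suppose the two cones are disjoint. Then a nonzero functional $(P,\lambda,\tau,\mu,\sigma)$ is nonnegative on $\mathcal U$ and nonpositive on $\mathcal K$. The first property gives $P\succeq0$ and $\lambda,\tau,\mu\ge0$. The second, tested separately on rank-one $Z$, rank-one $W'$ and single active points, gives (8-a), (8-b) and (8-c). At inactive points (8-c) is automatic.

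If $P=0$, then (8-a) and $C\ne0$ give $\sigma=\tau=0$, and (8-c) gives $\lambda=\mu=0$. So $P\ne0$, and we have a certificate, a contradiction.

If all variances vanish, fix $W'=W=0$ and omit the fourth coordinate. The same argument applies, with $\mu=\|B^TPB\|$ chosen at the end. ∎

**Proof of Theorem 4(ii)**: Take $Z,W,\pi$ from Lemma 6. Write the state as the $n\times N$ matrix $X$ with columns $x^i$. Write $u$ and $y$ as $r\times N$ matrices, with the Frobenius inner product.

*Step 1: The actuators.* For each $j$, take a group of $M_j=\lfloor N\pi_j/(2r\sum_l\pi_l)\rfloor$ copies of an actuator with operating point $(s_j,m_j,v_j)$. Then $rM\le N/2$. Let $s,m\in\mathbb R^M$ list the intended inputs and means, and let $R=s^Tm/\pi[sm]$.

As $N\to\infty$, $R/N$ has a positive limit and $M_j/R\to\pi_j$. So, for large $N$,

$$R\operatorname{tr}Z_{uu}\le g|m|^2,\qquad|s|^2\le gR\operatorname{tr}CZ_{xx}C^T,\qquad-R\operatorname{tr}CZ_{xu}=s^Tm.\tag{11}$$

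Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto the vectors that are constant on each group. It fixes $s$ and $m$.

*Step 2: Charged states.* Call $X$ *charged* if $XX^T\succeq RZ_{xx}$. Start with $XX^T=RZ_{xx}$, so that $|x(0)|^2=O(N)$. At a state that is not charged, put $L=0$.

Let $X$ be charged and $N\ge2n+r$. There are matrices $X_1,U,X_2$ with $N$ columns whose rows have the Gram matrix $\operatorname{diag}(RZ,\ XX^T-RZ_{xx})$. The rows of $X_1+X_2$ and of $X$ have the same Gram matrix. After a common orthogonal transformation of $\mathbb R^N$, we may therefore assume $X=X_1+X_2$.

*Step 3: The interconnection.* Put $Y=CX_1$. By (11),

$$|U|^2\le g|m|^2,\qquad|s|^2\le g|Y|^2,\qquad-\langle Y,U\rangle=s^Tm.$$

We claim that some $L_0:\mathbb R^M\to\mathbb R^{r\times N}$ satisfies

$$L_0m=-U,\qquad L_0^TY=s,\qquad\|L_0\|^2\le g.\tag{12}$$

In orthonormal bases starting with $m/|m|$ and $Y/|Y|$, the two equalities prescribe the first column and the first row of $L_0$. These agree at the corner and have norms at most $\sqrt g$. Parrott's theorem [15] states that such a partial matrix has a completion of norm at most $\sqrt g$.

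Composing with orthogonal projections preserves (12) and lets us assume that $L_0=L_0\Pi$ and that the range of $L_0$ lies in $\operatorname{span}(Y,U)$.

Write $W=\sum_{l=1}^rf_lf_l^T$. Choose isometries $J_1,\dots,J_r:\mathbb R^M\to\mathbb R^N$ whose ranges are orthogonal to each other and to the rows of $X_1,U,X_2$. This is possible because $rM+2n+r\le N$ for large $N$. Define

$$L_1w=\sum_lf_l(J_lw)^T,\qquad L=L_0+L_1(I-\Pi).$$

Then $(L_1w)(L_1w)^T=|w|^2W$. The two parts of $L$ act on orthogonal subspaces and have orthogonal ranges. Hence $\|L\|^2\le\max(g,\operatorname{tr}W)=g$. For $k$ in group $j$ and large $N$,

$$|Le_k|^2\le g/M_j+\operatorname{tr}W\le\kappa g.$$

So (5) holds. Moreover $L^T(CX)=L_0^TY=s$, so every actuator receives exactly its intended input.

*Step 4: One time step.* Write $z=m+w$. The next state is

$$X'=(AX_1+BU-BL_0w)+AX_2-BL_1(I-\Pi)w.$$

The three terms have mutually orthogonal row spaces. Fix a small $\eta>0$. By Hoeffding's inequality, applied to the group sums and to $|w|^2$, the event

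$$|\Pi w|\le\eta\sqrt R,\qquad|w|^2\ge(\pi[v]-\eta)R$$

has probability at least $1-e^{-c'N}$, where $c'>0$ does not depend on $X$. On this event $|L_0w|\le\eta\sqrt{gR}$. Discarding the term $AX_2$, we get

$$X'X'^T/R\succeq Z^++\pi[v]BWB^T-O(\eta)I,$$

with a constant independent of $X$ and $N$. By (10-a), $X'$ is charged if $\eta$ is small. On the same event, $|z|\ge|\Pi z|\ge|m|-\eta\sqrt R$, which is at least a constant times $\sqrt N$. A union bound over $t\le e^{cN}$, with $c$ small, completes the proof. ∎

## IV. Application to Probability Control

### A. The critical dead zone

For $\lambda\ge\nu$, the smallest solution of (6) is the available storage [17],

$$x^TP_\lambda x=\sup_{T,\,u}\Big\{-\sum_{t<T}\big(u(t)^Ty(t)+\lambda|u(t)|^2\big):\ x(0)=x\Big\}.\tag{13}$$

Indeed, for each $T$ the supremum is a quadratic form below every solution of (6). These forms increase with $T$, and their limit solves (6).

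Put $\mu_\lambda=\|B^TP_\lambda B\|$. It is nonincreasing in $\lambda$, and $0<\mu_\lambda\le\lambda$, as in Lemma 5. Define

$$\delta_c=g\inf_{\lambda\ge\nu}\{p\lambda+\kappa(1-p)\mu_\lambda\},\tag{14}$$

with $\delta_c=\infty$ if $\nu=\infty$.

**Theorem 7**: Let $0<p\le1$.

(i) If $\delta>\delta_c$, the family of all laws with $q\le p$, and $q(s)=0$ for $|s|<\delta$, is scale-free stable at gain $g$.

(ii) If $0<\delta<\delta_c$, the $(\delta,p)$-relay is persistent at gain $g$.

(iii) If $r=1$, then (14) equals (1), that is,

$$\mu_\lambda=\lambda-\exp\frac1{2\pi}\int_{-\pi}^\pi\log\big(\lambda+\operatorname{Re}G(e^{i\omega})\big)d\omega.\tag{15}$$

(iv) If $r=1$ and $A$ is Schur stable, then $\delta_c=(1+o(1))\,g\sqrt{\kappa p}\,\|G\|_2$ as $p\to0$, where $\|G\|_2$ is the $H_2$ norm.

**Proof**: (i) Choose $\lambda\ge\nu$ and $g'>g$ with $\delta\ge g'[p\lambda+\kappa(1-p)\mu_\lambda]$. Since $\kappa\mu_\lambda\le\lambda$, this remains true when $p$ is replaced by any $q\le p$. By (3), the data $P_\lambda,\lambda,\mu_\lambda$, $\sigma=1$, $\tau=0$ form a certificate at $g'$.

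(ii) We show that a certificate at gain $g$ implies, for each active point,

$$sm\ge g(\lambda m^2+\kappa\mu_\lambda v)\quad\text{for some }\lambda\ge\nu.\tag{16}$$

Put $\theta=s/(gm)$. Since $-|y|^2\le2\theta u^Ty+\theta^2|u|^2$, inequality (8-a) also holds with

$$\sigma'=\sigma+2\tau\theta,\qquad\lambda'=\lambda+\tau\theta^2,\qquad\tau'=0.$$

At the chosen point, (8-c) is exactly $\sigma'sm\ge g(\lambda'm^2+\kappa\mu v)$. Thus $\sigma'>0$, and $P/\sigma'$ solves (6) with parameter $\lambda'/\sigma'$. Minimality of (13) gives (16).

At the point $(\delta,p,p(1-p))$, (16) implies $\delta\ge\delta_c$. So there is no certificate, and Theorem 4(ii) applies.

(iii) The function $\lambda+G$ has nonnegative real part in $|\zeta|>1$. By the Herglotz theorem there is a symmetric positive measure $\varrho$ on the circle with

$$\lambda+G(\zeta)=\int\frac{\zeta+e^{i\omega}}{\zeta-e^{i\omega}}\,d\varrho(\omega).$$

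Its absolutely continuous part is $(\lambda+\operatorname{Re}G)\,d\omega/2\pi$. Its mass is $\lambda$, and its $j$th moment is $CA^{j-1}B/2$ for $j\ge1$. Hence every finitely supported input applied from rest satisfies

$$\sum_t\big(u(t)y(t)+\lambda u(t)^2\big)=\int\Big|\sum_tu(t)e^{it\omega}\Big|^2d\varrho.$$

Take the infimum over inputs with $u(0)=1$. The first step contributes $\lambda$ and leads to the state $B$. By (13), the infimum of the left side is $\lambda-\mu_\lambda$. By the Szegő–Kolmogorov–Krein theorem [18], the infimum of the right side is the geometric mean of $\lambda+\operatorname{Re}G$, whatever the singular part of $\varrho$ is. Real coefficients suffice by symmetry.

(iv) Here $\operatorname{Re}G$ is bounded, with mean $0$ and mean square $\|G\|_2^2/2$. Expanding (15) gives $\mu_\lambda=\|G\|_2^2/(4\lambda)+O(\lambda^{-2})$. On bounded sets of $\lambda$, $\mu_\lambda$ is bounded away from zero. So (14) is asymptotic to $g\min_\lambda\{p\lambda+\kappa\|G\|_2^2/(4\lambda)\}$. ∎

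For instance, a pure delay $G=\zeta^{-D}$ has $\nu=1$. With $\lambda=\cosh\theta$, (15) gives $\mu_\lambda=e^{-\theta}/2$, and

$$\delta_c=g\sqrt{p^2+\kappa p(1-p)}.$$

For $\kappa=1$ this is $g\sqrt p$. The condition of [1] asks for $g$, while neglecting the variance would wrongly suggest $gp$.

### B. The admissible probability laws

**Proposition 8**: Let $q$ be a law that is not identically zero.

(i) Suppose $A$ has an eigenvalue of modulus at least $1$. Then $q$ has a certificate at gain $g$ if and only if, for some $\lambda\ge\nu$,

$$|s|\ge g\big[\lambda q(s)+\kappa\mu_\lambda(1-q(s))\big]\quad\text{whenever }q(s)>0.\tag{17}$$

(ii) Suppose $A$ is Schur stable. Then $q$ has a certificate at some positive gain if and only if $\sup_{s\ne0}q(s)/s^2<\infty$.

**Proof**: (i) Let $A\xi=\zeta\xi$ with $|\zeta|\ge1$ and $\xi\ne0$. Apply (8-a) with $u=0$ to the real and imaginary parts of $\xi$. This gives $(|\zeta|^2-1)\xi^*P\xi\le-\tau|C\xi|^2$, so $\tau=0$ by observability. Then (8-c) forces $\sigma>0$, and we normalize $\sigma=1$. Now $\lambda\ge\nu$ and $\mu\ge\mu_\lambda$, and dividing (8-c) by $q(s)$ gives (17). For the converse, use $P_\lambda$.

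(ii) By (8-c), $|\sigma||s|q+\tau s^2/g\ge g\min(\lambda,\kappa\mu)\,q$. Hence $q(s)=O(s^2)$ near $0$, and $q\le1$ handles the other $s$.

Conversely, solve $A^TPA-P=-I$. Then (8-a) and (8-b) hold with $\sigma=0$, a small $\tau>0$ and a large $\lambda=\mu$. Condition (8-c) becomes $\tau s^2\ge g^2\lambda q(s)$, which holds for small $g$. ∎

Thus an agent with a conserved quantity needs a dead zone, and the law must lie under one of the linear ramps (17). A stable agent needs no dead zone, but the probability must vanish quadratically. A probability proportional to $|s|$ near zero is never scale-free stable.

### C. The manufacturing system

The agent (2) has orthogonal modes with poles $1$ and $a=1-2h$. For either pole $b\in\{1,a\}$,

$$\tfrac12(bx+u)^2-\tfrac12x^2=ux+\frac{u^2}{1+b}-\frac{1-b}{2(1+b)}\big((1+b)x+u\big)^2.$$

So $P=I/2$ solves (6) for $\lambda\ge1/(1+a)$, as noted in [1]. Evaluating $G(-1)$ shows that $\nu=1/(1+a)=1/(2(1-h))$.

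Let $e=(1,1)^T/\sqrt2$. Substituting $x=\theta e$ and $u=e$ in (6), for all real $\theta$, forces $V(e)=1/2$. Hence $\mu_\lambda=1/2$ for all $\lambda\ge\nu$, and

$$\delta_c=\frac g2\Big[\frac p{1-h}+\kappa(1-p)\Big].\tag{18}$$

Moreover, the ramp (17) with $\lambda=\nu$ lies above all the others. This leads to the following design.

**Procedure 1**: Let each buffer be served by at most $\Delta$ actuators at any time. Choose $\varepsilon>0$, and give every actuator the law

$$q(s)=\min\Big\{1,\ \frac{\big(|s|/(1+\varepsilon)-1\big)_+}{\Delta/(1-h)-1}\Big\}.$$

This law satisfies (17) with $\kappa=1/\Delta$ at the gain $2\Delta(1+\varepsilon)$. Let $\bar x$ be the constant vector of average initial stock. Subtracting it does not change the dynamics.

By (9), the expected number of transports is at most $|x(0)-\bar x|^2/(2\varepsilon)$, for any size and any rerouting. In particular $\sum_tq(s_k(t))<\infty$ almost surely. Therefore $\limsup_t|s_k(t)|\le1+\varepsilon$ for every actuator.

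## V. Prescribed and Time-Invariant Networks

The network of Section III reacts to the state. We now bound how much this matters. In Subsections A and B, $r=1$.

### A. Prescribed switching

**Theorem 9**: Let $r=1$, $0<p\le1$ and $0<\delta<\delta_c/21$. For the $(\delta,p)$-relay at gain $g$, no constant $K$ makes (7) hold, even if $L(t)$ is restricted to deterministic sequences.

**Proof**: *Case 1: $\delta<gp\nu$.* Choose $\delta'\in(\delta,gp\nu)$. Consider the deterministic actuator with output $p$ at $s=\delta'$ and output $0$ elsewhere. By (16) it has no certificate. Section III-C, with $w=0$, gives a network with deterministic $L(t)$ in which all $M$ inputs equal $\delta'$ forever.

Replace each column $\ell$ by $d$ columns $\ell/\sqrt d$ carrying $(\delta,p)$-relays, and multiply $x(0)$ by $\sqrt d$. This preserves (5). Let $d\to\infty$. Since $\delta'>\delta$, the law of large numbers and induction on $t$ show that $x(t)/\sqrt d$ tends in probability to the original trajectory. Also $|z(t)|^2/d\to pM$ for every fixed $t$. As $|x(0)|^2/d$ is constant, (7) fails.

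*Case 2: $\delta\ge gp\nu$.* Let $d=\lceil1/\kappa\rceil$ and

$$L(t)=\sqrt{g/d}\,[\,O(t)\ \cdots\ O(t)\,]\quad(d\text{ blocks}),$$

where the $O(t)$ are independent Haar orthogonal matrices of order $N$. Then (5) holds. If (7) held for all deterministic sequences, its bound on $z$ would also hold on average over the $O(t)$.

Suppose $XX^T/N\to S$ in probability as $N\to\infty$, with $b^2:=(g/d)CSC^T>0$. Each block receives $\tilde s=\sqrt{g/d}\,O^Ty$, which is uniform on a sphere. Its empirical distribution tends to $\mathcal N(0,b^2)$, together with its second moment. Write $E_b$ for the mean over $s\sim\mathcal N(0,b^2)$.

Let $\tilde z$ be the sum of the output vectors of the $d$ blocks. By the law of large numbers,

$$\tilde s^T\tilde z/N\to dE_b[sm],\qquad|\tilde z|^2/N\to dE_b[v]+d^2E_b[m^2].$$

Split $\tilde z$ into a multiple of $\tilde s$ and an orthogonal part $\tilde z^\perp$. Given $X,\tilde s,\tilde z$, the vector $O\tilde z^\perp$ is uniform on a sphere in $y^\perp$. Its inner products with the rows of $X$ are therefore $o(N)$ in probability. Since $u=-\sqrt{g/d}\,O\tilde z$, the next normalized Gram matrix tends to

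$$(A-\alpha BC)S(A-\alpha BC)^T+\psi BB^T.\tag{19}$$

Here, with $\phi$ the standard normal density,

$$\alpha=\frac{gE_b[sm]}{b^2}=\frac{2gp\,\phi(\delta/b)}b,\qquad\psi=gE_b[v]+gd\Big(E_b[m^2]-\frac{E_b[sm]^2}{b^2}\Big).$$

Both are continuous in $b$, and $\psi$ is bounded and at least $gE_b[v]$.

It suffices to find a fixed point $S\succeq0$ of (19) with $b>0$. Starting there, $|x(0)|^2/N$ is constant, and $|z(t)|^2/N$ has the same positive limit for every $t$. This contradicts (7).

The function $\theta\phi(\theta)$ is largest at $\theta=1$, and $0.483<2\phi(1)<0.484$. Thus $\alpha\nu<1/2$ for every $b$. It follows that $H=\alpha G/(1+\alpha G)$ satisfies $|H|\le1$ in $|\zeta|>1$. By minimality, $A-\alpha BC$ is Schur stable. Solving the Lyapunov equation shows that (19) has a fixed point with the given $b$ if

$$F(b):=\frac{g\psi\|H\|_2^2}{d(\alpha b)^2}=1.$$

As $b\to\infty$, $\alpha b$ has a positive limit and $\|H\|_2\to0$ by dominated convergence. So $F(b)\to0$. By continuity, it remains to prove $F(\delta)>1$.

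Put $b=\delta$. Since $E_b[v]\ge0.317\,p(1-p)$ and $1/d\ge\kappa/2$,

$$F(\delta)\ge\frac{2\kappa(1-p)}{3p}\|H\|_2^2.\tag{20}$$

On the unit circle, away from the poles of $G$, let $\rho=\alpha\operatorname{Re}G\ge-1/2$. We claim that

$$-\log(1+\rho)\le-\operatorname{Re}H+6|H|^2.\tag{21}$$

If $|H|\ge1/2$, this follows from $\log2+|H|\le6|H|^2$. If $|H|<1/2$, the identity $\alpha G=H+H^2/(1-H)$ gives $-\rho\le-\operatorname{Re}H+2|H|^2$ and $|\rho|\le2|H|$. Then use $-\log(1+\rho)\le-\rho+\rho^2$.

The mean of $H$ on the circle is $H(\infty)=0$. So (15), (21) and $1-e^\theta\le-\theta$ give $\mu_{1/\alpha}\le6\|H\|_2^2/\alpha$. Taking $\lambda=1/\alpha$ in (14) and using (20), we obtain

$$21\delta<\delta_c\le\frac{gp}\alpha\big(1+9F(\delta)\big)\le2.1\,\delta\big(1+9F(\delta)\big).$$

Hence $F(\delta)>1$. ∎

### B. Time-invariant networks

Write $G_j=CA^{j-1}B$.

**Theorem 10**: There is an absolute constant $c_0>0$ with the following property. Let $r=1$ and $\delta,v_0>0$. Let a law satisfy $q\le p$ everywhere, and $q(1-q)\ge v_0$ for $|s|\ge\delta$. If, for some $T\geq1$,

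$$\delta\le c_0g\Big(c_0\sqrt{\kappa v_0}\Big(\sum_{j=1}^{T}G_j^2\Big)^{1/2}-p\sum_{j=1}^{T-1}|G_j|\Big),\tag{22}$$

then the law is persistent at gain $g$ with a constant matrix $L$.

**Proof**: Kashin's theorem [19] gives an absolute $\beta>0$ and, for each $N$, an orthogonal matrix $O$ such that $|y|_1+|Oy|_1\ge2\beta\sqrt N|y|$ for all $y\in\mathbb R^N$. Let $c_0=\beta/7$, $d=\lceil1/(2\kappa)\rceil$, $M=2dN$ and

$$L=\sqrt{g/(2d)}\,[\,I\ \ O^T\ \cdots\ I\ \ O^T\,].$$

Then $LL^T=gI$, and the squared column norms lie in $[\kappa g/3,\kappa g]$. Every $s=L^Ty$ satisfies $|s|_1\ge\beta\sqrt M|s|$.

Call a time *good* if $|s|\ge2\delta\sqrt M/\beta$. At a good time, the entries with $|s_k|<\delta$ contribute at most $\beta\sqrt M|s|/2$ to $|s|_1$. By the Cauchy–Schwarz inequality, at least $\beta^2M/4$ entries have $|s_k|\ge\delta$. Hence, given the past,

$$E|Lw|^2\ge2\Theta,\qquad\Theta:=\kappa g\beta^2v_0M/24.$$

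Fix $\eta\in(0,1)$ with $(1-\eta)^T\ge1/2$. Let $\xi\in\mathbb R^N$ be determined by the past. For any fixed $\varepsilon>0$, with conditional probability at least $1-e^{-c'N}$,

$$|Lw|^2\ge3\Theta/2,\qquad|\xi^TLw|\le\varepsilon|\xi|\sqrt M.$$

The second bound is Hoeffding's inequality. The first is the Hanson–Wright inequality [20]: for independent, centered, uniformly bounded $w_k$, the form $w^TQw$ deviates from its mean by more than $\theta$ with probability at most $2\exp(-c\min\{\theta^2/\|Q\|_F^2,\theta/\|Q\|\})$. Here $Q=L^TL$ has $\|Q\|=g$ and $\|Q\|_F^2=g^2N$.

Taking $\varepsilon^2M=\eta\Theta/2$, we obtain, for $1\le j\le T$,

$$|\xi-G_jLw|^2\ge(1-\eta)|\xi|^2+G_j^2\Theta.\tag{23}$$

For $t\ge T$, write

$$y(t)=\xi_0-\sum_{j=1}^TG_jLw(t-j)-\sum_{j=1}^{T-1}G_jLm(t-j),$$

where $\xi_0$ is determined by $x(t-T)$. Apply (23) successively at the times $t-T,\dots,t-1$. Outside an event of probability $Te^{-c'N}$, if these times are good, then

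$$|s(t)|=\sqrt g\,|y(t)|\ge\Big(\frac{g\Theta}2\sum_{j\le T}G_j^2\Big)^{1/2}-gp\sqrt M\sum_{j<T}|G_j|\ge\frac{7\delta\sqrt M}\beta.$$

The last step uses (22). So $t$ is good as well.

To start, we may assume $G_T\ne0$, since otherwise $T$ can be decreased in (22). Then $CA^t\ne0$ for $t<T$. Choose $X(0)X(0)^T=K_0NI$. For $t<T$, the free output has norm $\sqrt{K_0N}\,|CA^t|$, and the forced output is $O(\sqrt N)$ independently of $K_0$. For a large constant $K_0$, these times are surely good.

Finally, at a good time, Hoeffding's inequality gives $|z|^2\ge\beta^2v_0M/8$ except with exponentially small probability. A union bound over $t\le e^{cN}$ finishes the proof. ∎

**Corollary 11**: Let $r=1$ and let $A$ be Schur stable. There is $p_0>0$, depending on $G$ and $\kappa$, such that for $p\le p_0$ and $0<\delta<c_0^2\delta_c/2$ the $(\delta,p)$-relay is persistent at gain $g$ with a constant $L$.

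**Proof**: Choose $T$ with $\sum_{j\le T}G_j^2\ge\|G\|_2^2/2$, and take $v_0=p(1-p)$. By Theorem 7(iv), the right side of (22) is at least $(c_0^2/\sqrt2-o(1))\delta_c$ as $p\to0$. ∎

### C. Production processes

For the agent (2), the loss is at most a factor of two, for every $p$.

**Proposition 12**: For the agent (2) and $0<\delta<\delta_c/2$, the $(\delta,p)$-relay is persistent at gain $g$ with a constant matrix $L$ satisfying (5).

**Proof**: By (18), either $\delta<\kappa g/2$ or $\delta<gp\nu$.

In the first case, give each agent its own actuator with column $\sqrt{\kappa g}\,e$, and start at $x^i=\sqrt{\kappa g}\,e/2$. Each firing moves the input between $\kappa g/2$ and $-\kappa g/2$. So every actuator fires with probability $p$ forever.

In the second case, let $f$ be a unit eigenvector of $I_N\otimes A$ with eigenvalue $a$. For $N\ge1/\kappa$, take $N$ equal columns $\sqrt{g/N}f$. The common input obeys $s(t+1)=as(t)-g\bar z(t)$, where $\bar z$ is the average output.

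Start at $s(0)=gp\nu=gp/(1+a)$. As long as $|\bar z(t)-(-1)^tp|\le\eta$, the input stays within $g\eta/(1-|a|)$ of $(-1)^tgp\nu$. For small $\eta$ it therefore stays outside the dead zone, with alternating sign. In both cases, Hoeffding's inequality and a union bound give persistence. ∎

## VI. Conclusions

When the mean and the variance of the actuators are weighted separately, dissipativity gives the exact critical gain of the architecture of [1] over switching networks of arbitrary size. For probability control, it yields the critical dead zone and the admissible laws.

The converse results range over all weighted interconnections satisfying (5), so incidence matrices alone may allow a smaller dead zone. For time-invariant networks we have determined the dead zone only up to a constant factor, in the cases of Corollary 11 and Proposition 12. Its exact value there is left open. External throughput and uncertain delays are not treated.
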